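\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bn}{\boldsymbol{\nabla}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}

\begin{document}

\title{A Short Convergence Proof for the\\ Dual Riemannian Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fitting a probabilistic model amounts to minimizing a function on a manifold that carries a pair of dual affine connections. Zhou, Yano, and Sugiyama introduced the \emph{dual Riemannian Newton method} for this task and proved that it converges locally quadratically when the Hessian is Lipschitz continuous. Existing proofs at this level of regularity estimate the Taylor remainder, the Newton direction, and the retraction error separately. We replace these estimates by one identity: the new error is the old error multiplied by an explicit matrix. This matrix is Lipschitz continuous and vanishes at the minimizer, which proves the theorem. Expanding its three factors to first order also gives the cubic convergence for potential-based objectives under the $\alpha$-connections with $\alpha=\pm1/3$.
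\end{abstract}

\begin{IEEEkeywords}
Affine connection; information geometry; local convergence; Newton's method; retraction; Riemannian optimization
\end{IEEEkeywords}

\section{Introduction}
In Euclidean space, Newton's method converges quadratically near a nondegenerate minimizer if the Hessian is Lipschitz continuous~\cite{Ortega1970,Nesterov2004}. On a manifold the method changes in two places. The Hessian acquires a term from an affine connection, and the step is taken along a geodesic or a retraction~\cite{Smith1994,Absil2008,Boumal2023}.

In information geometry, connections come in dual pairs~\cite{AmariNagaoka2000}. Zhou, Yano, and Sugiyama~\cite{Zhou2025} take the retraction from one connection of the pair and the Hessian operator from the other. Their main result, \cite[Theorem~V.1]{Zhou2025}, is that this method converges locally quadratically for a $C^2$ objective with locally Lipschitz second derivatives. They also obtain cubic convergence for potential-based objectives when $\alpha=1/3$~\cite[Corollary~V.2]{Zhou2025}.

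Two kinds of proof are available for results of this type. The first bounds each source of error and adds the bounds, as in \cite[Theorem~6.3.2]{Absil2008} and~\cite{Zhou2025}. The shortest such proof that we know to cover the present hypotheses is due to Manton~\cite[Theorem~1, Corollary~3, and Theorem~7]{Manton2015}. Sprecher~\cite{Sprecher2016} gives a chart-free version for three times differentiable objectives. The second kind checks that the derivative of the iteration map vanishes at the solution and applies Taylor's theorem to that map \cite[Section~6.3.1]{Absil2008}, \cite[Chapter~6]{Boumal2023}. It avoids the separate bounds, but, as Manton points out, it needs more smoothness. Under the hypotheses of~\cite{Zhou2025}, the iteration map can fail to be differentiable at points arbitrarily close to the solution.

In this paper, we factor the iteration map instead of differentiating it. We write the gradient as a matrix times the error, and the displacement produced by the retraction as a matrix times the Newton direction. The first device is classical (Hadamard's lemma), and for vanishing Christoffel symbols our identity is the one used in the Euclidean proof of \cite[Theorem~1.2.5]{Nesterov2004}. A matrix times the Newton direction is also the usual form of a Chebyshev--Halley step~\cite{Gutierrez1997}. Our observation is that, once the retraction is written in this form, neither it nor the connection term needs an estimate of its own: it is enough to evaluate the factors at the solution.

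The contributions are as follows.
\begin{enumerate}
\item We prove local quadratic convergence, under slightly weaker hypotheses than in~\cite{Zhou2025}, from the fundamental theorem of calculus and the fact that a smooth function of Lipschitz maps is locally Lipschitz (Theorem~\ref{thm:quadratic}).
\item We derive the error coefficient $(3\alpha-1)/4$ of~\cite{Zhou2025}, and hence cubic convergence, by adding one scalar from each factor of the same identity (Corollary~\ref{cor:cubic}).
\end{enumerate}

\section{Preliminaries}
\label{sec:prelim}
Let $(\mathcal M,g)$ be an $n$-dimensional Riemannian manifold with inner product $\langle\cdot,\cdot\rangle$.

\begin{definition}[Dual connections \cite{AmariNagaoka2000}]
Two torsion-free affine connections $\nabla$ and $\nabla^*$ are \emph{dual} if all vector fields $X,Y,Z$ satisfy
\begin{equation}
X\langle Y,Z\rangle=\langle\nabla_XY,Z\rangle+\langle Y,\nabla_X^*Z\rangle.
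\label{eq:duality}
\end{equation}
The manifold is \emph{dually flat} if both connections have zero curvature. For $\alpha\in\mathbb R$, the \emph{$\alpha$-connection} is $\nabla^{(\alpha)}=\frac{1+\alpha}{2}\nabla+\frac{1-\alpha}{2}\nabla^*$.
\end{definition}

In a chart $(\varphi,\xi)$ we put $\xi^p=\varphi(p)$ and $\partial_i=\partial/\partial\xi_i$, and we define the Christoffel symbols by $\nabla_{\partial_i}\partial_j=\sum_k\Gamma_{ij}^k\partial_k$. We identify $f:\mathcal M\to\mathbb R$ with $f\circ\varphi^{-1}$ and write $\bn f=(\partial_if)$ and $\bn^2f=(\partial_i\partial_jf)$ for its coordinate gradient and Hessian. Vectors carry the Euclidean norm and matrices the operator norm.

We use the following elementary fact. If a map $z$ between Euclidean spaces is Lipschitz near $0$, and $\Phi$ is $C^1$ near $z(0)$, then $\Phi\circ z$ is Lipschitz near $0$. Indeed, $\Phi$ has a bounded derivative on a small ball about $z(0)$, so it is Lipschitz there.

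\section{Dual Riemannian Newton method}
The method of~\cite{Zhou2025} solves $\nabla^*_{X_p}\operatorname{grad}f=-\operatorname{grad}f(p)$ for $X_p$ and moves in that direction with a second-order retraction of $\nabla$. Taking $X=\partial_i$, $Y=\partial_j$, and $Z=\operatorname{grad}f$ in~\eqref{eq:duality} shows that $\langle\nabla^*_{\partial_i}\operatorname{grad}f,\partial_j\rangle$ equals
\begin{equation}
\bM_{ij}(\xi):=\partial_i\partial_jf(\xi)-\sum_{k=1}^n\Gamma_{ij}^k(\xi)\,\partial_kf(\xi).
\label{eq:M}
\end{equation}
The symmetric matrix $\bM$ represents the covariant Hessian $\nabla Df$. The convergence theorem concerns the coordinate form of the method, given in Algorithm~\ref{alg:newton}.

\begin{algorithm}
\caption{Dual Riemannian Newton method in a chart \cite[Algorithm~2]{Zhou2025}}
\label{alg:newton}
\begin{algorithmic}[1]
\Require Objective $f$, Christoffel symbols $\Gamma_{ij}^k$, starting point $\xi=\xi^{p_0}$
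\Repeat
\State Solve $\bM(\xi)\,\bb(\xi)=-\bn f(\xi)$ for $\bb(\xi)$.
\State Replace $\xi$ by the point $\xi^+$ with coordinates
\[
\xi_i^+=\xi_i+\beta_i(\xi)-\frac12\sum_{j,k=1}^n\Gamma_{jk}^i(\xi)\,\beta_j(\xi)\,\beta_k(\xi).
\]
\Until{convergence}
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}
The following statement contains \cite[Theorem~V.1]{Zhou2025}, in which the Christoffel symbols are assumed to be $C^1$ and the covariant Hessian at $p^\star$ to be positive definite.

\begin{theorem}
\label{thm:quadratic}
Let $(\varphi,\xi)$ be a chart around $p^\star\in\mathcal M$ in which $f$ is $C^2$ and both $\bn^2f$ and the Christoffel symbols of $\nabla$ are locally Lipschitz. Suppose that $\operatorname{grad}f(p^\star)=0$ and that $(\nabla Df)_{p^\star}$ is nondegenerate.

Then there are a neighborhood $\mathcal U$ of $p^\star$ and a constant $C>0$ with the following property. For every $p_0\in\mathcal U$, the iterates $p_k$ of Algorithm~\ref{alg:newton} are well-defined, lie in $\mathcal U$, converge to $p^\star$, and satisfy
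\[
\|\xi^{p_{k+1}}-\xi^{p^\star}\|\le C\,\|\xi^{p_k}-\xi^{p^\star}\|^2,\qquad k\ge0.
\]
\end{theorem}

\begin{proof}
Translate the chart so that $\xi^{p^\star}=0$. Then $\bn f(0)=0$, and $\bM(0)=\bn^2f(0)$ is invertible. We work on a ball about $0$, inside the chart, on which the continuous function $\det\bM$ has no zero.

\noindent\textbf{Step 1: Factor the update.}
Define the matrices
\[
\bA(\xi)=\int_0^1\bn^2f(t\xi)\,dt,
\qquad
\bS_{ik}(\xi)=\delta_{ik}-\frac12\sum_{j=1}^n\Gamma_{jk}^i(\xi)\,\beta_j(\xi).
\]
The update is $\xi^+=\xi+\bS\bb$. The fundamental theorem of calculus gives $\bn f(\xi)=\bA\xi$, so $\bb=-\bM^{-1}\bA\xi$. Hence
\begin{equation}
\boxed{\;\xi^+=\bE(\xi)\,\xi,\qquad \bE:=\bI-\bS\,\bM^{-1}\bA.\;}
\label{eq:factor}
\end{equation}

\noindent\textbf{Step 2: Evaluate at the stationary point.}
At $\xi=0$ we have $\bb=0$, $\bS=\bI$, and $\bA=\bM$, so $\bE(0)=0$. Each entry of $\bE$ is a polynomial in the entries of $\bn f$, $\bn^2f$, $\Gamma$, and $\bA$, divided by $(\det\bM)^2\neq0$. These four maps are Lipschitz near $0$: the first is $C^1$, the next two are Lipschitz by hypothesis, and $\bA$ is an average of the uniformly Lipschitz maps $\xi\mapsto\bn^2f(t\xi)$. Thus $\bE$ is a smooth function of Lipschitz maps, and it has a Lipschitz constant $C>0$ on some ball $\|\xi\|<r$. On that ball,
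\begin{equation}
\|\xi^+\|=\bigl\|\bigl(\bE(\xi)-\bE(0)\bigr)\xi\bigr\|\le C\|\xi\|^2.
\label{eq:quadratic}
\end{equation}
Decrease $r$ so that $Cr\le1/2$. Then $\|\xi^+\|\le\|\xi\|/2$, so iterates that start in the ball stay in it and tend to $0$. Take $\mathcal U$ to be the preimage of the ball under $\varphi$.
\end{proof}

\begin{remark}
The particular formula for the retraction is not essential. Let $\hat R(\xi,v)$ be the coordinate expression of any $C^2$ retraction, so that $\hat R(\xi,0)=\xi$ and $D_v\hat R(\xi,0)=\bI$. Then $\hat R(\xi,\bb)=\xi+\bS\bb$ with $\bS(\xi)=\int_0^1D_v\hat R(\xi,t\bb(\xi))\,dt$. This matrix is Lipschitz near $0$ and equals $\bI$ at $0$, so \eqref{eq:factor} and~\eqref{eq:quadratic} hold as before.
\end{remark}

Quadratic convergence came from the value of $\bE$ at the stationary point. The linear term of $\bE$ gives \cite[Corollary~V.2]{Zhou2025}.

\begin{corollary}
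\label{cor:cubic}
Let $(\mathcal M,g,\nabla,\nabla^*)$ be dually flat. Let $\theta$ be $\nabla$-affine coordinates in which the metric matrix is $\bG=\bn^2\psi$ with $\psi\in C^4$, and write $\bG^{-1}=(g^{ij})$. Suppose that
\[
f(\theta)=\psi(\theta)-\mathbf c^\top\theta+C_0,\qquad \mathbf c\in\mathbb R^n,\quad C_0\in\mathbb R,
\]
has a stationary point $\theta^\star$, and run Algorithm~\ref{alg:newton} with the connection $\nabla^{(\alpha)}$. Then, as $e=\theta-\theta^\star\to0$,
\begin{equation}
\theta_i^+-\theta_i^\star
=\frac{3\alpha-1}{4}\sum_{\ell,j,k=1}^n g^{i\ell}(\theta^\star)\,
\partial_\ell\partial_j\partial_k\psi(\theta^\star)\,e_je_k+O(\|e\|^3).
\label{eq:cubic}
\end{equation}
For $\alpha=1/3$, the local convergence is therefore at least cubic.
\end{corollary}

\begin{proof}
Translate so that $\theta^\star=0$, and put $a=(1-\alpha)/2$. Functions written without an argument are evaluated at $\theta$.

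\noindent\textbf{Step 1: Compute the factors.}
The Christoffel symbols of $\nabla$ vanish, so \eqref{eq:duality} gives $\langle\partial_\ell,\nabla^*_{\partial_i}\partial_j\rangle=\partial_i\partial_j\partial_\ell\psi$. The symbols of $\nabla^{(\alpha)}$ are therefore $\Gamma_{ij}^k=a\sum_\ell g^{k\ell}\partial_i\partial_j\partial_\ell\psi$. They are $C^1$, and $\bn^2f=\bG\succ0$, so Theorem~\ref{thm:quadratic} and its proof apply. With the notation $\bG'[v]=\sum_kv_k\,\partial_k\bG$, the three factors in~\eqref{eq:factor} are
\[
\bS=\bI-\frac a2\,\bG^{-1}\bG'[\bb],\qquad
\bM=\bG-a\,\bG'[\bG^{-1}\bn f],\qquad
\bA=\int_0^1\bG(t\theta)\,dt.
\]

\noindent\textbf{Step 2: Add their linear terms.}
The matrices $\bM^{-1}\bA$ and $\bG^{-1}\bA$ are Lipschitz near $0$ and equal $\bI$ at $0$. Hence both $-\bb=\bM^{-1}\bA\theta$ and $\bG^{-1}\bn f=\bG^{-1}\bA\theta$ are $\theta+O(\|\theta\|^2)$. Since $\bG$ is $C^2$, we also have $\bG(t\theta)=\bG-(1-t)\bG'[\theta]+O(\|\theta\|^2)$, uniformly in $t\in[0,1]$. Put $\bT=\bG^{-1}\bG'[\theta]=O(\|\theta\|)$. Up to terms $O(\|\theta\|^2)$, we obtain
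\[
\bS=\bI+\frac a2\,\bT,\qquad
\bG^{-1}\bM=\bI-a\,\bT,\qquad
\bG^{-1}\bA=\bI-\frac12\,\bT.
\]
Consequently,
\begin{equation}
\begin{aligned}
\bE&=\bI-\bS\,(\bG^{-1}\bM)^{-1}(\bG^{-1}\bA)\\
&=\Bigl(\frac12-a-\frac a2\Bigr)\bT+O(\|\theta\|^2)
=\frac{3\alpha-1}{4}\,\bT+O(\|\theta\|^2).
\end{aligned}
\label{eq:linear}
\end{equation}
Now $\theta^+=\bE\theta$ and $(\bT\theta)_i=\sum_{\ell,j,k}g^{i\ell}\,(\partial_\ell\partial_j\partial_k\psi)\,\theta_j\theta_k$. The coefficients in this sum are $C^1$, so evaluating them at $0$ changes it by $O(\|\theta\|^3)$. This proves~\eqref{eq:cubic}. For $\alpha=1/3$ it gives $\|\theta^+\|\le K\|\theta\|^3$ near $0$ for some $K>0$. By the proof of Theorem~\ref{thm:quadratic}, every sufficiently small ball about $0$ is invariant and the iterates in it converge to $0$.
\end{proof}

\begin{remark}
Exchanging $\nabla$ and $\nabla^*$ replaces $\alpha$ by $-\alpha$. Let $\eta$ be $\nabla^*$-affine coordinates with potential $\psi^*\in C^4$, and let $f(\eta)=\psi^*(\eta)-\mathbf c^\top\eta+C_0$. The corollary then holds in the $\eta$-coordinates with coefficient $-(3\alpha+1)/4$, so $\alpha=-1/3$ gives at least cubic convergence. This is the dual statement in~\cite{Zhou2025}.
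\end{remark}

\section{Discussion}
We first compare the proof with the earlier ones. The proof in~\cite{Zhou2025} bounds six quantities: the Taylor remainder of $\bn f$, the variation of $\bM$, the norm of $\bM^{-1}$, the length of $\bb$, the retraction error $\xi^+-\xi-\bb$, and the error of the intermediate point $\xi+\bb$. Manton's argument~\cite{Manton2015} applies to Algorithm~\ref{alg:newton} through the coordinate changes $\phi_x(y)=y-\frac12\Gamma(x)(y-x,y-x)$, and it allows weaker regularity than ours. It is more compact than the proof in~\cite{Zhou2025} but has the same structure. It proves a remainder estimate, uses it in a three-term bound for Newton's method with a perturbed Hessian, and then bounds the step length and the retraction error. In the proof of Theorem~\ref{thm:quadratic}, the remainder, the intermediate point, and the retraction error do not occur. The bounds on $\bM$, $\bM^{-1}$, and $\bb$ are replaced by one use of the elementary fact in Section~\ref{sec:prelim}. In exchange, $C$ is obtained as a Lipschitz constant of $\bE$, not as a formula in the constants of $f$ and $\Gamma$.

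The proofs that apply Taylor's theorem to the iteration map do not cover the theorem. For example, take $n=1$, $\Gamma=0$, $f'(0)=0$, and
\[
f''(\xi)=1+\operatorname{dist}\bigl(\xi,\{0,1,\tfrac12,\tfrac13,\dots\}\bigr).
\]
All hypotheses of \cite[Theorem~V.1]{Zhou2025} hold. For $\xi\neq0$ we have $f''(\xi)=f'(\xi)/(\xi-\xi^+)$, and $f''$ has a corner at each point $1/m$. Hence $\xi\mapsto\xi^+$ is not differentiable at any of these points. The factorization~\eqref{eq:factor} is unaffected, because no derivative of $\bE$ is taken.

Finally, \eqref{eq:linear} shows where the value $\alpha=1/3$ comes from. The Euclidean Newton step contributes $1/2$, the connection term in the Hessian contributes $-a$, and the retraction contributes $-a/2$. These cancel exactly when $a=1/3$, that is, when $\alpha=1/3$. The same connection is known in statistics from parametrizations in which the expected third derivative of the log-likelihood vanishes~\cite{Hougaard1982,Kass1984}. The principle that removing the cubic Taylor term of the objective yields cubic convergence appears in \cite[Example~10]{Manton2015}. A related interpretation of Halley's method through $\alpha$-connections is discussed in~\cite{Yoshizawa2026}.

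\section{Conclusion}
One step of the dual Riemannian Newton method multiplies the error by $\bI-\bS\bM^{-1}\bA$. This matrix is Lipschitz and vanishes at a nondegenerate stationary point, which gives the quadratic convergence theorem of Zhou, Yano, and Sugiyama with no additional smoothness. For potential-based objectives, its linear term gives their error expansion and their cubic convergence results.

\end{document}
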